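# On Skorokhod error of linear estimates of discontinuous regression function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and results

Consider the observations

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad 1\le i\le n. \tag{1}$$

Throughout, the errors are independent and identically distributed, with $E\varepsilon_1=0$, $E\varepsilon_1^2=\sigma^2>0$ and $E|\varepsilon_1|^3<\infty$. Write $e_\tau=1_{[\tau,1]}$ and fix $L\ge0$, $B>0$. For $0<\tau<1$, let $\mathcal G(\tau)$ consist of the functions

$$g=f+\Delta e_\tau,\qquad |f(s)-f(t)|\le L|s-t|,\quad |\Delta|\le B.$$

The loss is the Skorokhod distance on $D[0,1]$,

$$d_S(x,y)=\inf_{\lambda}\{\|x-y\circ\lambda\|+\|\lambda-\mathrm{id}\|\},$$

where $\|\cdot\|$ is the supremum norm and $\lambda$ runs over the increasing homeomorphisms of $[0,1]$.

The estimator $\hat g^*$ of Kang, Koo and Park [2] subtracts an estimated jump $\hat\Delta e_{\hat\tau}$ from the data, smooths with bandwidth $h$, and restores the jump. Assuming a finite moment of some order $p>2$, Račkauskas and Tamulis [1] obtained the bound

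$$Ed_S(\hat g^*,g)\le E|\hat\tau-\tau|+c_1E|\hat\Delta-\Delta|+c_2\Big(h+\frac1{h\sqrt n}\Big)+\frac{c_3}hE(\hat\Delta|\hat\tau-\tau|). \tag{2}$$

The third term is at best of order $n^{-1/4}$. The others are the price of the nonlinear preliminary step. That step may look indispensable, since every continuous curve is at distance at least $|\Delta|/2$ from $g$. The penalized least squares estimators whose Skorokhod convergence is proved in [3] also locate jumps from the data. For integral losses the limitations of linear estimators are classical [4, 5], but we know of no such results for $d_S$.

We determine how far (2) can be improved by dropping the preliminary step. A *linear estimator* is any sequence

$$\hat g_n(t)=\sum_{i=1}^n w_{ni}(t)Y_i$$

with nonrandom $w_{ni}\in D[0,1]$. Put

$$R_n(\tau)=\sup_{g\in\mathcal G(\tau)}Ed_S(\hat g_n,g),$$

and let $R_n^0$ be the same supremum restricted to $\Delta=0$. Thus $R_n^0\le R_n(\tau)$ for every $\tau$.

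On average over $\tau$, the best linear estimator misses the rate $n^{-1/4}$, but only by the factor $(\log n)^{1/4}$.

**Theorem 1.** *Let $\psi_n=\frac2{\sqrt3}\,(B\sigma^2n^{-1}\log n)^{1/4}$. Then, with the infimum taken over all linear estimators,*

$$(1-o(1))\,\psi_n\le\inf\int_0^1R_n(\tau)\,d\tau\le(1+o(1))\,(1+3L)^{1/4}\,\psi_n .$$

*In particular, for step functions ($L=0$) the infimum is asymptotic to $\psi_n$.*

For fixed $\tau$ the answer resembles the Khintchine–Jarník law of Diophantine approximation. Let $\omega$ be continuous and increasing, with $\omega(0)=0$ and $\omega(x)/x$ nonincreasing. Let $\mathcal H^\omega$ be the corresponding Hausdorff measure.

**Theorem 2.** *Let $L>0$, let $r_n$ be regularly varying of index $-\gamma$, where $0<\gamma\le1/3$, and put*

$$S=\sum_{n\ge2}\frac1{nr_n}\,\omega\Big(\frac{\log n}{nr_n^2}\Big).$$

*(a) If $S<\infty$, there is a linear estimator, not depending on $\omega$, with $R_n(\tau)=O(r_n)$ for every $\tau$ outside an $\mathcal H^\omega$-null set.*

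*(b) If $S=\infty$, then for every linear estimator with $R_n^0=O(r_n)$ and every interval $Q\subset(0,1)$,*

$$\mathcal H^\omega\{\tau\in Q:\ \limsup_n R_n(\tau)\ge B/8\}=\mathcal H^\omega(Q).$$

*(c) For every linear estimator, the set $\{\tau: R_n(\tau)\to0\}$ is meagre.*

Taking $\omega(x)=x^s$, $0<s\le1$, gives the following.

**Corollary 3.** *Let $L>0$.*

*(i) For $0<\gamma<1/3$, the least Hausdorff dimension of $\{\tau:R_n(\tau)\ne O(n^{-\gamma})\}$ over all linear estimators is $\gamma/(1-2\gamma)$.*

*(ii) A linear estimator with $R_n(\tau)=O\big((n^{-1}\log^\kappa n)^{1/3}\big)$ for almost every $\tau$ exists if and only if $\kappa>2$.*

So a linear estimator attains the rate $n^{-1/4}$ of (2) outside a set of change-points of dimension $1/2$, and this dimension cannot be lowered. For almost every change-point it can be faster than (2) by a power of $n$.

For Gaussian errors and $L>0$, the minimax uniform rate over Lipschitz functions is $(\log n/n)^{1/3}$ [6]. The rate in $d_S$ is the same, since

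$$d_S(x,f)\le\|x-f\|\le(1+L)\,d_S(x,f)\quad\text{for $L$-Lipschitz } f. \tag{3}$$

By Theorem 2(b), a linear estimator with this rate on Lipschitz functions is inconsistent for almost every change-point. One binary decision removes the obstruction.

**Proposition 4.** *A data-driven choice between two linear estimators has risk $O((\log n/n)^{1/3})$ over $\mathcal G(\tau)$ for every fixed $\tau\in(0,1)$.*

We do not determine the constant in Theorem 1 for $L>0$, and we do not treat the moment orders $2<p<3$ allowed in [1].

## 2. Proof of Theorem 1

We omit the index $n$ where possible, and set

$$\xi=\sum_iw_i\varepsilon_i,\qquad Tf=\sum_iw_if(t_i),\qquad W_k=\sum_{i\ge k}w_i,\qquad k(\tau)=\lceil n\tau\rceil .$$

Then $\hat g=Tf+\Delta W_{k(\tau)}+\xi$. Also put $V(y)=\max\{0,\min(y,1-y)\}$.

As in [1], we use the piecewise linear time change that maps a point $J\in(0,1)$ to $\tau$. It satisfies $\|\lambda-\mathrm{id}\|=|J-\tau|$. Since $e_\tau\circ\lambda=e_{\lambda^{-1}(\tau)}$ for every $\lambda$, we get

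$$d_S(x,Be_\tau)=\inf_{0<J<1}\{\|x-Be_J\|+|J-\tau|\}. \tag{4}$$

The same time change shows that $R_n$ is continuous on each interval where $k(\tau)$ is constant. Hence $R_n$ is measurable.

*Upper bound.* We compute a kernel estimate with a very small bandwidth on a coarse grid, and extend it as a step function. Take integers $N\ge2$ and $m\le n$, and put $\delta=m/n$. Let $K(y)=4\min(y,1-y)$ on $[0,1]$, and

$$u_l=\int_{(l-1)/m}^{l/m}K(y)\,dy,\qquad i_j=\lfloor j(n-m)/N\rfloor,\qquad \bar Y_j=\sum_{l=1}^mu_lY_{i_j+l}.$$

All design points entering $\bar Y_j$ lie within $\delta$ of $j/N$. Define

$$\hat g(t)=\bar Y_j\quad\text{for } j-\tfrac12\le Nt<j+\tfrac12,\qquad 0\le j\le N. \tag{5}$$

We have $1/m\le\sum u_l^2\le4/(3m)$ and $u_l\le2/m$. By Bikelis' inequality [7], the distribution function of a standardized sum of independent variables differs from the normal one, $\Phi(x)$, by at most $C(1+|x|)^{-3}$ times the third-order Lyapunov ratio. For $\sum u_l\varepsilon_l$ this ratio is $O(m^{-1/2})$. Integrating the union bound from $\sqrt{2\log N}$ to infinity gives

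$$E\|\xi\|\le\sigma\sqrt{\frac4{3m}}\Big(\sqrt{2\log N}+C+\frac{CN}{\sqrt m}\Big). \tag{6}$$

For every $J\in(0,1)$, the time change above yields

$$R_n(\tau)\le E\|\xi\|+L\Big(\frac1{2N}+\delta\Big)+B\|W_{k(\tau)}-e_J\|+(1+L)|J-\tau|. \tag{7}$$

Suppose $2\delta<1/N$. There are three cases.

1. If $j/N+\delta<\tau<(j+1)/N-\delta$, then $W_{k(\tau)}=e_J$ for $J=(j+\frac12)/N$.
2. If $|\tau-j/N|\le\delta$ with $0<j<N$, then $W_{k(\tau)}$ equals some $y(\tau)\in[0,1]$ on the $j$th cell of (5). It equals $0$ to the left of this cell and $1$ to the right. A suitable endpoint $J$ of the cell gives $\|W_{k(\tau)}-e_J\|=V(y(\tau))$ and $|J-\tau|\le1/N$.
3. If $\tau$ is within $\delta$ of $0$ or $1$, take $J=\tau$ and bound the norm by $1$.

In case 2, for each $j$ and as $m\to\infty$,

$$\int V(y(\tau))\,d\tau\le\frac1n\sum_{l=1}^mV\Big(\int_{(l-1)/m}^1K\Big)\sim 2\delta\int_0^{1/2}2y^2\,dy=\frac\delta6 .$$

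Consequently, if $N\to\infty$, $N=O(\sqrt m)$ and $N\delta\to0$, then

$$\int_0^1R_n(\tau)\,d\tau\le(1+o(1))\Big(\frac{1+3L}{4N}+\sigma\sqrt{\frac{8\log N}{3m}}+\frac{BNm}{6n}\Big).$$

Let $\psi=(1+3L)^{1/4}\psi_n$, and choose $N\sim(1+3L)/\psi$ and $m\sim8\sigma^2\log n/(3\psi^2)$. The three terms are asymptotic to $\psi/4$, $\psi/2$ and $\psi/4$. This proves the upper bound.

*Lower bound.* Now let the weights be arbitrary. Taking $g=0$ shows that $E\|\xi\|\le R_n^0$. Taking $g=Be_\tau$ and using (4), we obtain, for every $x\in[0,1]$,

$$R_n(\tau)\ge B\,\mathrm{dist}\big(W_{k(\tau)}(x),\{0,1\}\big)-E\|\xi\|. \tag{8}$$

Suppose $E\|\xi\|=O(a)$, where $a=a_n\to0$. The Marcinkiewicz–Zygmund and Jensen inequalities give $E|\xi(x)|\ge c\,E|\varepsilon_1|\,(\sum_iw_i(x)^2)^{1/2}$. Put $\tilde w_i=w_i1\{|w_i|\le a^{3/2}\}$. It follows that, uniformly in $x$,

$$\sum_iw_i(x)^2=O(a^2),\qquad \sum_i|w_i(x)-\tilde w_i(x)|=O(\sqrt a). \tag{9}$$

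The next lemma bounds the noise from below, whatever the correlations between the values of $\xi$. It applies equally along subsequences.

**Lemma 5.** *Let $c>0$, $a\le n^{-c}$ and $E\|\xi\|=O(a)$. Let $I_1,\dots,I_N$ be disjoint sets of indices, with $N\to\infty$. Let $x_1,\dots,x_N\in[0,1]$ and $q>0$ satisfy*

$$\sum_{i\in I_j}\tilde w_i(x_j)^2\ge q^2\ge \frac{ca^2}{\log n},\qquad 1\le j\le N.$$

*Then, uniformly over nonrandom $b\in D[0,1]$ with $\|b\|\le3\sqrt a$,*

$$E\min\{\|b+\xi\|,a^{1/4}\}\ge(1-o(1))\,\sigma q\sqrt{2\log N}.$$

*Proof.* The variables $A_j=\sum_{i\in I_j}\tilde w_i(x_j)\varepsilon_i$ are independent. Fix $0<\eta<1$, and then $z>0$ with $1-\Phi(z)>e^{-(1+\eta)z^2/2}$. Let $d=\lfloor2(1-\eta)z^{-2}\log N\rfloor$. Since $N\le n$, we have $a^3=o(q^2/d)$.

Split $I_j$ greedily into $d$ groups, each with $\sum\tilde w_i(x_j)^2\ge q^2/d-a^3$. The Lyapunov ratio of each group sum is $O(\sqrt a\log n)=o(1)$. By the Berry–Esseen theorem, for large $n$ each group sum exceeds $z\sigma(q^2/d-a^3)^{1/2}$ with probability at least $e^{-(1+\eta)z^2/2}$. The same holds for its negative. Thus, with

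$$s=dz\sigma(q^2/d-a^3)^{1/2}\sim\sigma q\sqrt{2(1-\eta)\log N},$$

both $P(A_j\ge s)$ and $P(A_j\le-s)$ are at least $N^{-1+\eta^2}$. For large $n$ this exceeds $\beta:=N^{-1}\log N$.

Using $A_j$ and an independent auxiliary variable, define $\theta_j\in\{-1,0,1\}$ so that $P(\theta_j=1)=P(\theta_j=-1)=\beta$, and $\theta_jA_j\ge s$ whenever $\theta_j\ne0$. Put

$$F_j=\{\theta_1=\dots=\theta_{j-1}=0\},\qquad U_j=b(x_j)+\xi(x_j)-A_j .$$

The pair $(A_j,\theta_j)$ is independent of $(U_j,1_{F_j})$. Let $\chi$ be the projection of $\mathbb R$ onto $[-a^{1/4},a^{1/4}]$. At most one of the products $1_{F_j}\theta_j$ is nonzero, and $\chi$ is nondecreasing. Therefore

$$\begin{aligned}E\min\{\|b+\xi\|,a^{1/4}\}&\ge\sum_jE\big[1_{F_j}\theta_j\,\chi(U_j+A_j)\big]\\&\ge\beta\sum_jE\big[1_{F_j}(\chi(U_j+s)-\chi(U_j-s))\big]\\&\ge2\beta s\sum_j\big[(1-2\beta)^{j-1}-P(|U_j|>a^{1/4}-s)\big].\end{aligned}$$

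By (9), $s=O(a\sqrt{\log n})$, and Chebyshev's inequality bounds the last probability by $O(a^{3/2})$. The right side is thus at least $s\,(1-N^{-2}-O(a^{3/2}\log N))$. Since $\eta$ is arbitrary, the lemma follows. ∎

Put $a=(\log n/n)^{1/4}$. It suffices to consider a subsequence along which $\int_0^1R_n=O(a)$. Then $E\|\xi\|=O(a)$, and the set $G=\{\tau:R_n(\tau)\le\sqrt a\}$ has Lebesgue measure $|G|\to1$. We bound three contributions to the risk.

*Step 1: displacement of the jump.* The triangle inequality gives $d_S(BW_{k(\tau)},Be_\tau)\le R_n(\tau)+E\|\xi\|\le2R_n(\tau)$. By (4), for each $\tau\in G$ there is a point $J(\tau)$ such that

$$\|b_\tau\|+|J(\tau)-\tau|\le3\sqrt a,\qquad b_\tau:=B(W_{k(\tau)}-e_{J(\tau)}).$$

Distinct functions $e_J$ are at uniform distance $1$. So, for large $n$, the point $J(\tau)$ is unique and depends only on $k(\tau)$.

Take $g=Be_\tau$. On the event $\|\xi\|\le B/4$, which has probability $1-O(a)$, the infimum in (4) for $x=\hat g$ is attained at $J(\tau)$. Indeed, any other $J$ costs at least $3B/4-3\sqrt a$. Hence, uniformly in $\tau\in G$,

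$$R_n(\tau)\ge(1-o(1))|J(\tau)-\tau|+E\min\{\|b_\tau+\xi\|,a^{1/4}\}-o(a). \tag{10}$$

Call an index $k$ *good* if $k=k(\tau)$ for some $\tau\in G$, and then write $J_k=J(\tau)$. A *transition* is a pair of successive good indices $k<k'$ with $J_k\ne J_{k'}$. Let $N$ be the number of transitions. The function $J$ takes at most $N+1$ values on $G$, so

$$\int_G|J(\tau)-\tau|\,d\tau\ge\int_0^\infty\big(|G|-2(N+1)u\big)_+du=\frac{|G|^2}{4(N+1)}. \tag{11}$$

By (10) and (11), $N\ge c/a$ for some $c>0$.

*Step 2: cost of the transitions.* For the $j$th transition $k<k'$, put $I_j=\{k+1,\dots,k'-1\}$, $x_j=\min(J_k,J_{k'})$, and

$$v_j=\sum_{i\in I_j}V(W_i(x_j)),\qquad q_j^2=\sum_{i\in I_j}\tilde w_i(x_j)^2 .$$

Let $\zeta=\max_i\|w_i\|$, which is $O(a)$ by (9). One of $W_{k+1}(x_j)$ and $W_{k'}(x_j)$ is $o(1)$, and the other is $1+o(1)$. Since $W_i-W_{i+1}=w_i$ and $V$ is $1$-Lipschitz,

$$\sum_{i\in I_j}|w_i(x_j)|\sqrt{V(W_i(x_j))}\ge\Big|\int_{W_{k'}(x_j)}^{W_{k+1}(x_j)}\sqrt{(V(y)-\zeta)_+}\,dy\Big|=\frac{\sqrt2}3-o(1).$$

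By (9) we may replace $w_i$ by $\tilde w_i$ on the left. The Cauchy–Schwarz inequality then gives $v_jq_j^2\ge2/9-o(1)$, uniformly in $j$. This is a discrete form of the Modica–Mortola estimate for a transition layer [8].

Let $N'=\lceil N/\log n\rceil$, and let $q$ be the $N'$th largest of the $q_j$. The intervals $(t_{i-1},t_i]$ with $i\in I_j$ do not meet $G$. So (8) yields

$$\int_{(0,1)\setminus G}R_n(\tau)\,d\tau\ge\frac Bn\sum_jv_j-o(a)\ge(1-o(1))\frac{2BN}{9nq^2}-o(a). \tag{12}$$

The left side is $O(a)$ and $N\ge c/a$. Hence $q^2\ge c'/(na^2)=c'a^2/\log n$.

*Step 3: noise.* Apply Lemma 5 to $N'$ transitions with $q_j\ge q$. Since $\log N'\ge(\frac14-o(1))\log n$, the expectation in (10) is at least $(1-o(1))s$, where now $s=\sigma q\sqrt{(\log n)/2}$.

Combining this with (10)–(12), we get

$$\int_0^1R_n(\tau)\,d\tau\ge(1-o(1))\Big(\frac1{4N}+\frac s2+\frac s2+\frac{B\sigma^2N\log n}{9ns^2}\Big)-o(a).$$

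The geometric mean of the four terms is $\psi_n/4$, so their sum is at least $\psi_n$. Theorem 1 is proved. ∎

## 3. Proof of Theorem 2

Put $\ell_n=\log n/(nr_n^2)$. We have $\omega(cx)\ge c\,\omega(x)$ for $0<c\le1$. Together with regular variation, this gives

$$S<\infty\iff\sum_\nu\omega(\ell_{2^\nu})/r_{2^\nu}<\infty. \tag{13}$$

*Part (a).* For $2^\nu\le n<2^{\nu+1}$ and large $\nu$, use the estimator (5) with

$$N=\lceil1/r_{2^\nu}\rceil,\qquad m=\lceil r_{2^\nu}^{-2}\log2^\nu\rceil .$$

Then $\delta\le2\ell_{2^\nu}$, and $E\|\xi\|=O(r_n)$ by (6). Let $E_\nu$ be the set of points within $2\ell_{2^\nu}$ of the grid $\{j/N\}$. By (7) and case 1 following it, $R_n(\tau)\le Cr_n$ for $\tau\notin E_\nu$.

The exceptional set is therefore contained in $\limsup E_\nu$. Each $E_\nu$ is covered by $N+1$ intervals of length $4\ell_{2^\nu}$. By (13), $\mathcal H^\omega(\limsup E_\nu)=0$.

For the other two parts we show that accuracy on continuous functions forces bad change-points into every short interval.

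**Lemma 6.** *Let $L>0$ and $R_n^0=O(a)$, where $0<a=a_n\to0$. There is a constant $M$ with the following property for all large $n$. For each interval $Q\subset[0,1]$ of length $h=Ma$, there are a point $x$ and a nonempty block $I$ of consecutive indices such that*

$$\sum_{i\in I}\tilde w_i(x)\ge1/9,$$

*the interval $\{\tau:k(\tau)\in I\}$ lies in the interior of $Q$, and $R_n(\tau)\ge B/8-R_n^0$ on this interval.*

*Proof.* Let $x$ be the midpoint of $Q$, and $f(t)=L(h/2-|t-x|)_+$. By (3) and Jensen's inequality, $\|Tf-f\|\le(1+L)R_n^0$. This is at most $Lh/4$ when $M$ is large. Thus

$$\int_QW_{k(\tau)}(x)f'(\tau)\,d\tau=Tf(x)\ge Lh/4 .$$

So there are $\tau'<x<\tau''$ in the interior of $Q$ with $W_{k(\tau')}(x)-W_{k(\tau'')}(x)\ge1/2$. Between these two values lies an interval $[y,y+1/8]$ at distance at least $1/8$ from $\{0,1\}$.

Let $k_2$ be the first index after $k(\tau')$ with $W_{k_2}(x)\le y$. Let $k_1$ be the last index before $k_2$ with $W_{k_1}(x)\ge y+1/8$. Put $I=\{k_1+1,\dots,k_2-1\}$. Then

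$$\sum_{i\in I}w_i(x)\ge1/8-|w_{k_1}(x)|,$$

and (9) gives the first assertion. The interval $\{\tau:k(\tau)\in I\}$ lies in $(\tau',\tau'')$, and on it $W_{k(\tau)}(x)\in(y,y+1/8)$. It remains to apply (8). ∎

*Part (c).* If $R_n^0\not\to0$, the set in question is empty. Otherwise apply Lemma 6 with $a=R_n^0+1/n$, and let $O_n$ be the interior of $\{\tau:R_n(\tau)\ge B/9\}$. For every $n_0$, the set $\bigcup_{n\ge n_0}O_n$ is open and dense. Hence $\limsup O_n$ has meagre complement.

*Part (b).* Apply Lemma 6 with $a=r_n$ to $\lfloor1/h\rfloor$ adjacent cells of length $h=Mr_n$. The resulting blocks are disjoint. We claim that, for some $c>0$ and all large $n$, all but at most $h^{-1/2}$ of them have at least $cn\ell_n$ elements.

Suppose this fails along a subsequence. By the Cauchy–Schwarz inequality, each shorter block satisfies

$$\sum_{i\in I}\tilde w_i(x)^2\ge\frac{r_n^2}{81c\log n}.$$

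Lemma 5 with $b=0$ and $N\ge h^{-1/2}$ then gives

$$R_n^0\ge E\|\xi\|\ge(1-o(1))\frac{\sigma\sqrt\gamma}{9\sqrt c}\,r_n .$$

For small $c$ this contradicts $R_n^0=O(r_n)$, and the claim follows.

Now take $n=2^\nu$, and write $h_\nu=Mr_{2^\nu}$ and $\rho_\nu=c\ell_{2^\nu}/4$. In all but $h_\nu^{-1/2}$ of the cells we can select one interval of radius $\rho_\nu$ on which $R_{2^\nu}\ge B/8-o(1)$. A point lying in infinitely many selected intervals satisfies $\limsup R_n(\tau)\ge B/8$.

We use the mass transference principle of Beresnevich and Velani [9], in the following form. Consider a sequence of intervals in $[0,1]$ whose radii tend to zero. Suppose that its upper limit has full Lebesgue measure after each radius $\rho$ is replaced by $\omega(\rho)$. Then the upper limit $F$ of the original intervals satisfies $\mathcal H^\omega(F\cap Q)=\mathcal H^\omega(Q)$ for every interval $Q\subset[0,1]$.

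Put $\alpha_\nu=\min\{1,\omega(\rho_\nu)/h_\nu\}$, so that $\sum\alpha_\nu=\infty$ by (13). Let $A_\nu$ be the union of the intervals of radius $\alpha_\nu h_\nu$ concentric with those selected at stage $\nu$. It suffices to show that $\limsup A_\nu$ has full Lebesgue measure.

Fix an interval $Q$ and consider stages beyond a sufficiently large $\nu_0(Q)$. The constants below do not depend on $Q$. The centres lie in distinct cells, and the omitted cells have total length $o(1)$. Hence

$$c'\alpha_\nu|Q|\le|A_\nu\cap Q|\le C\alpha_\nu|Q| .$$

For $\mu<\nu$, the set $A_\mu\cap Q$ is covered by $O(|Q|/h_\mu)$ intervals of radius $\alpha_\mu h_\mu$. Each of them meets $O(1+\alpha_\mu h_\mu/h_\nu)$ of the intervals forming $A_\nu$. Therefore

$$|A_\mu\cap A_\nu\cap Q|\le C|Q|\,(\alpha_\mu\alpha_\nu+\alpha_\nu h_\nu/h_\mu).$$

Since $h_{\nu+1}/h_\nu\to2^{-\gamma}<1$, the sums $\sum_{\mu<\nu}h_\nu/h_\mu$ are bounded. The Kochen–Stone form of the Borel–Cantelli lemma [10] now gives

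$$|Q\cap\limsup A_\nu|\ge\limsup_{k\to\infty}\frac{\big(\sum_{\nu=\nu_0}^k|A_\nu\cap Q|\big)^2}{\sum_{\mu,\nu=\nu_0}^k|A_\mu\cap A_\nu\cap Q|}\ge c''|Q| .$$

As $Q$ is arbitrary, the Lebesgue density theorem shows that $\limsup A_\nu$ has full measure. Theorem 2 is proved. ∎

## 4. Proof of Proposition 4

Form the averages $\bar Y_j$ of Section 2 with $N=\lceil(n/\log n)^{1/3}\rceil$ and $m=\lfloor n/(3N)\rfloor$. The first estimator equals $\bar Y_j$ at $t$, where $j$ is the even index in $\{0,\dots,N\}$ nearest to $Nt$, with ties resolved upwards. The second uses the odd indices. Choose the one whose largest jump is greater in absolute value.

Let $\xi$ be the noise of (5), and put $\eta=2\|\xi\|+3L/N$. By (6), $E\eta=O(1/N)$. Let $j_0$ be an integer nearest to $N\tau$. For large $n$ we have $2\le j_0\le N-2$. The coefficient of $\Delta$ in $\bar Y_j$ is $0$ for $j<j_0$, is $1$ for $j>j_0$, and is some $y\in[0,1]$ for $j=j_0$.

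The estimator that omits $j_0$ has a jump of size at least $|\Delta|-\eta$. All jumps of the other have size at most $|\Delta|(1-V(y))+\eta$. So the latter can be chosen only if $|\Delta|V(y)\le2\eta$.

In either case, the chosen estimator is within $3\eta$ of $f+\Delta e_J$ in the supremum norm, for some $J\in(0,1)$ with $|J-\tau|\le2/N$. Its Skorokhod error is thus at most $3\eta+2(1+L)/N$, whose expectation is $O(1/N)$. ∎

## References

[1] A. Račkauskas, A. Tamulis, On uniform error of kernel estimate of discontinuous regression function, *Liet. Mat. Rink.*

[2] K.-H. Kang, J.-Y. Koo, C.-W. Park, Kernel estimation of discontinuous regression functions, *Statist. Probab. Lett.*, **47**, 277–285 (2000).

[3] L. Boysen, A. Kempe, V. Liebscher, A. Munk, O. Wittich, Consistencies and rates of convergence of jump-penalized least squares estimators, *Ann. Statist.*, **37**, 157–183 (2009).

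[4] A.S. Nemirovskii, B.T. Polyak, A.B. Tsybakov, Rate of convergence of nonparametric estimates of maximum-likelihood type, *Problems Inform. Transmission*, **21**, 258–272 (1985).

[5] D.L. Donoho, I.M. Johnstone, Minimax estimation via wavelet shrinkage, *Ann. Statist.*, **26**, 879–921 (1998).

[6] A.P. Korostelev, An asymptotically minimax regression estimator in the uniform norm up to exact constant, *Theory Probab. Appl.*, **38**, 737–743 (1993).

[7] A. Bikelis, Estimates of the remainder term in the central limit theorem, *Litovsk. Mat. Sb.*, **6**, 323–346 (1966).

[8] L. Modica, S. Mortola, Un esempio di Γ-convergenza, *Boll. Un. Mat. Ital. B*, **14**, 285–299 (1977).

[9] V. Beresnevich, S. Velani, A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures, *Ann. of Math.*, **164**, 971–992 (2006).

[10] S. Kochen, C. Stone, A note on the Borel–Cantelli lemma, *Illinois J. Math.*, **8**, 248–251 (1964).

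## Apie trūkios regresijos funkcijos tiesinių įverčių Skorochodo paklaidą

Nagrinėjami tiesiniai Lipšico regresijos funkcijos su vienu trūkio tašku įverčiai, kai paklaidos yra nepriklausomos, vienodai pasiskirsčiusios ir turi baigtinį trečiąjį momentą. Rasta tiksli mažiausios pagal trūkio tašką suvidurkintos Skorochodo rizikos eilė ir mažiausia išimtinių trūkio taškų aibės Hausdorfo dimensija.
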